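\documentclass[11pt]{article}

\usepackage{amsmath,latexsym,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\renewcommand{\baselinestretch}{1.1}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\V{{\mathbb V}}
\def\cH{{\cal H}}
\def\cJ{{\cal J}}
\def\cI{{\cal I}}
\def\cC{{\cal C}}
\def\be{\boldsymbol{e}}
\def\bX{\boldsymbol{X}}
\def\bS{\boldsymbol{S}}
\def\bm{\boldsymbol{m}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bbeta{\boldsymbol{\beta}}
\def\bpsi{\boldsymbol{\psi}}
\def\bzero{\boldsymbol{0}}
\newcommand{\tr}{\operatorname{trace}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\def\EndProof{\hfill {\scriptsize $\Box$}}
\numberwithin{equation}{section}

\begin{document}
\title{{\sc The Balance Property: A Short Proof\\ that Constrained Fitting is Superior}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
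\noindent
An insurance tariff is balanced if its fitted prices add up to the observed claims. In a generalized linear model with a non-canonical link, balance can be enforced by quasi-likelihood fitting, by shifting the intercept, or by constrained maximum likelihood. W\"uthrich (2026) proved that the last method has the best asymptotic forecast accuracy of the three. This note gives a shorter proof, which treats both competitors at once. The influence function of the constrained estimate has the same inner product with the influence functions of all three methods, so the ranking follows by expanding one square. This square is also the exact loss of accuracy of either competitor.

\bigskip

\noindent
{\bf Keywords.} Balance property, generalized linear model, constrained maximum likelihood, influence function.
\end{abstract}

\section{Introduction}
The {\it balance property} asks a pricing model to reproduce the total claim amount of the data it was fitted on. It is emphasized in the credibility theory of B\"uhlmann--Gisler \cite{BG}. Nelder--Wedderburn \cite{Nelder} showed that the maximum likelihood estimate (MLE) in a generalized linear model (GLM) has this property if the link is canonical.

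For other links the fit has to be corrected. Lindholm--W\"uthrich \cite{LW} compared quasi maximum likelihood estimation (QMLE) with a simple post-processing (SPP) of the intercept, and found that either can be the more accurate one. They also suggested imposing balance as a side constraint (SC) on the MLE. W\"uthrich \cite[Theorem 5.1]{W} then proved that the SC method is asymptotically at least as accurate as both others. A fourth correction has since been proposed by Denuit et al.~\cite{DRW}; we know that work from its abstract only, and do not treat it here.

The proof in \cite{W}, the only one known to us, evaluates the accuracy of each method from its covariance matrix and then uses two different arguments. The SPP case rests on a Cauchy--Schwarz inequality. The QMLE case imports the matrix efficiency bound of Gourieroux et al.~\cite[Property 5]{GMT}, transforms it with a matrix square root, and bounds a Rayleigh quotient by a trace.

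This note replaces all of these steps by one identity; see Theorem \ref{main}. The only inequality needed is that a square is non-negative. We also derive the three asymptotic covariance matrices, in Theorem \ref{normality}, so that no result of \cite{W} is taken for granted.

\medskip

{\bf Attribution.}
The ranking, the SC covariance matrix and its trace are due to W\"uthrich \cite{W}, who also uses the relation $\bm=\cJ_g\be_1$ below. Proving optimality of an estimator by orthogonality to its differences from competitors is the classical Gauss--Markov argument; see Rao \cite[Section 5a]{Rao} and, for an asymptotic version, Hausman \cite{Hausman}. In small area estimation, balance is called benchmarking. There, Wang et al.~\cite{WFQ} and Bell et al.~\cite{BDG} found best linear benchmarked predictors, the latter by orthogonal projection, and the linearized SC correction has the form of the benchmarking adjustment in Kubokawa--Strawderman \cite[formula (2.6)]{KS}. Our contribution is the observation that the three GLM methods share the two identities \eqref{two identities}, and that these alone give the ranking.

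\section{The balance property}
Let $(Y_i,\bX_i,W_i)_{i=1}^n$ be i.i.d.~copies of $(Y,\bX,W)$. Here $Y$ is a real-valued response, $W>0$ is a case weight, and $\bX\in\{1\}\times\R^q$ is a covariate vector. Thus $\be_1^\top\bX=1$ for $\be_1=(1,0,\ldots,0)^\top\in\R^{q+1}$.

\begin{defi}[balance property]
A fitting procedure is balanced if the regression function $\widehat{\mu}$ that it returns satisfies $\sum_{i=1}^n W_i\,\widehat{\mu}(\bX_i)=\sum_{i=1}^n W_iY_i$, a.s.
\end{defi}

\section{Generalized linear models}
We keep the setting of \cite{W}. Fix a smooth link $g$ with $g'>0$, and set $\mu(\bX;\bbeta)=g^{-1}(\bbeta^\top\bX)$. For a true parameter $\bbeta^+\in\R^{q+1}$ and a dispersion $\varphi>0$, assume
\begin{equation}\label{model}
\E\left[\left.Y\right|\bX,W\right]=\mu(\bX;\bbeta^+)=:\mu^+
\qquad\text{and}\qquad
\V\left(\left.Y\right|\bX,W\right)=\frac{\varphi}{W}\,\sigma^2(\bX)>0.
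\end{equation}
The model is fitted within an exponential dispersion family having steep cumulant function $\kappa$, canonical link $h=(\kappa')^{-1}$ and variance function $V=\kappa''\circ h$. As in \cite{W}, the variance is correctly specified, $\sigma^2(\bX)=V(\mu^+)$. The law of $Y$ need not belong to this family.

Abbreviate $\mu_i=\mu(\bX_i;\bbeta)$. Up to a term free of $\bbeta$, the empirical deviance loss is
\begin{equation*}
\ell(\bbeta)=\frac1n\sum_{i=1}^n\frac{W_i}{\varphi}\Big(\kappa(h(\mu_i))-Y_i\,h(\mu_i)\Big).
\end{equation*}
Its minimizer, the MLE $\widehat{\bbeta}$, solves
\begin{equation}\label{MLE}
\Psi(\bbeta):=\nabla\ell(\bbeta)=\frac1n\sum_{i=1}^n\frac{W_i}{\varphi}\,\frac{\mu_i-Y_i}{V(\mu_i)\,g'(\mu_i)}\,\bX_i=\bzero,
\end{equation}
whereas balance requires
\begin{equation}\label{balance}
\cC(\bbeta):=\frac1n\sum_{i=1}^n\frac{W_i}{\varphi}\left(\mu_i-Y_i\right)=0.
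\end{equation}
For $g=h$ we have $Vg'=1$, and \eqref{balance} is the first row of \eqref{MLE}. For other links, the MLE is in general not balanced.

The following matrices are assumed to exist and to be positive definite:
\begin{equation*}
\cH=\E\left[\frac{W}{\varphi}\,\frac{\bX\bX^\top}{\sigma^2(\bX)\,g'(\mu^+)^2}\right],\quad
\cJ_g=\E\left[\frac{W}{\varphi}\,\frac{\bX\bX^\top}{g'(\mu^+)}\right],\quad
\cI_g=\E\left[\frac{W}{\varphi}\,\sigma^2(\bX)\,\bX\bX^\top\right].
\end{equation*}
The remaining constants of \cite{W} can be written as
\begin{equation*}
\bm=\cJ_g\be_1,\qquad m_0=\bm^\top\be_1>0,\qquad a=\bm^\top\cH^{-1}\bm>0,\qquad \tau^2=\be_1^\top\cI_g\be_1.
\end{equation*}

\section{Restoring the balance property}

\subsection{The three methods}
\begin{itemize}
\item The QMLE $\widehat{\bbeta}^{\rm QMLE}$ is the MLE within a family whose canonical link is $g$. It solves $\Psi_g(\bbeta):=\frac1n\sum_{i=1}^n\frac{W_i}{\varphi}(\mu_i-Y_i)\bX_i=\bzero$, the first row of which is \eqref{balance}.
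\item The SPP estimate is $\widehat{\bbeta}^{\rm SPP}=\widehat{\bbeta}+\gamma\be_1$, with $\gamma\in\R$ determined by \eqref{balance}.
\item The SC estimate $\widehat{\bbeta}^{\rm sc}$ minimizes $\ell$ subject to \eqref{balance}. Besides \eqref{balance}, it solves the Lagrange equation $\Psi(\bbeta)+\lambda\nabla\cC(\bbeta)=\bzero$ for some $\lambda\in\R$.
\end{itemize}
We adopt the regularity conditions of \cite[Section 4]{W}, that is, those of Gourieroux et al.~\cite[Appendix 1]{GMT} together with a solution of the constrained problem near $\bbeta^+$. They enter only through two standard properties, which also underlie the Taylor expansion in \cite{W}.
\begin{itemize}
\item[(R1)] The MLE and the three balanced estimates converge to $\bbeta^+$ in probability, and they solve their defining equations with probability tending to one.\footnote{A constrained minimizer over a compact neighborhood of $\bbeta^+$ inherits consistency from the SPP estimate. The latter is feasible with probability tending to one, in which case $\ell(\widehat{\bbeta}^{\rm sc})\le\ell(\widehat{\bbeta}^{\rm SPP})$, and $\ell$ converges uniformly to a continuous function with unique minimizer $\bbeta^+$.}
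\item[(R2)] Near $\bbeta^+$, the derivatives of $\Psi$, $\Psi_g$ and $\cC$ converge uniformly in probability to their expectations, and these are continuous in $\bbeta$.
\end{itemize}
By \eqref{model}, the values of these expectations at $\bbeta^+$ are $\cH$, $\cJ_g$ and $\bm$, respectively.

\subsection{Influence functions}
For a single observation, introduce the weighted residual $\varepsilon$, the score $\bS$, and the remainder $R$ of the linear regression of $\varepsilon$ on $\bS$:
\begin{equation*}
\varepsilon=\frac{W}{\varphi}\left(Y-\mu^+\right),\qquad
\bS=\frac{\varepsilon\,\bX}{\sigma^2(\bX)\,g'(\mu^+)},\qquad
R=\varepsilon-\bm^\top\cH^{-1}\bS.
\end{equation*}
Given $(\bX,W)$, the residual $\varepsilon$ has mean zero and variance $W\sigma^2(\bX)/\varphi$. Hence
\begin{equation}\label{moments}
\E[\bS\bS^\top]=\cH,\qquad \E[\varepsilon\bX\bS^\top]=\cJ_g,\qquad \E[\varepsilon^2\bX\bX^\top]=\cI_g.
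\end{equation}
In particular, $\E[\varepsilon\bS]=\bm$ and $\E[\varepsilon^2]=\tau^2$, which gives
\begin{equation}\label{remainder}
\E[R\bS]=\bzero\qquad\text{and}\qquad\E[R^2]=\E[R\varepsilon]=\tau^2-a.
\end{equation}
Define three centered random vectors by the left column below. Their covariance matrices, in the right column, are read off from \eqref{moments}--\eqref{remainder}.
\begin{equation}\label{table}
\begin{aligned}
\bpsi_{\rm QMLE}&=\cJ_g^{-1}\varepsilon\bX,
&\Sigma_{\rm QMLE}&=\cJ_g^{-1}\cI_g\cJ_g^{-1},\\
\bpsi_{\rm SPP}&=\cH^{-1}\bS+R\,\frac{\be_1}{m_0},
&\Sigma_{\rm SPP}&=\cH^{-1}+\frac{\tau^2-a}{m_0^2}\,\be_1\be_1^\top,\\
\bpsi_{\rm sc}&=\cH^{-1}\bS+R\,\frac{\cH^{-1}\bm}{a},\qquad
&\Sigma_{\rm sc}&=\cH^{-1}+\frac{\tau^2-a}{a^2}\,\cH^{-1}\bm\bm^\top\cH^{-1}.
\end{aligned}
\end{equation}
These are the three matrices ranked in \cite[Theorem 5.1]{W}, and Section \ref{accuracy} ranks them using \eqref{moments}--\eqref{table} alone. The next theorem supplies their statistical meaning: the vectors in \eqref{table} are the influence functions of the three methods. The limit laws are due to Gourieroux et al.~\cite[Theorem 3]{GMT}, Lindholm--W\"uthrich \cite[Theorems 4.6--4.7]{LW} and W\"uthrich \cite[Theorem 4.5]{W}, respectively. A bar denotes the average over the $n$ observations.

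\begin{theo}\label{normality}
Let $\widetilde{\bbeta}$ be the QMLE, the SPP or the SC estimate, and let $(\bpsi,\Sigma)$ be the corresponding row of \eqref{table}. Then, as $n\to\infty$,
\begin{equation*}
\sqrt n\left(\widetilde{\bbeta}-\bbeta^+\right)=\sqrt n\;\overline{\bpsi}+o_p(1)~\Longrightarrow~{\cal N}(\bzero,\Sigma).
\end{equation*}
\end{theo}

{\small
{\bf Proof of Theorem \ref{normality}.}
Set $\Delta=\widetilde{\bbeta}-\bbeta^+$. At $\bbeta^+$, the functions $\Psi$, $\Psi_g$, $\cC$ take the values $-\overline{\bS}$, $-\overline{\varepsilon\bX}$, $-\overline{\varepsilon}$, all of order $O_p(n^{-1/2})$. By (R1)--(R2), their derivatives, averaged along the segment from $\bbeta^+$ to any one of the four estimates, satisfy $\cH_n\to\cH$, $\cJ_n\to\cJ_g$, $\bm_n\to\bm$ in probability. The following equations hold with probability tending to one.

The QMLE equation reads $\cJ_n\Delta=\overline{\varepsilon\bX}$, which gives its expansion. For the other two methods, \eqref{MLE} and the Lagrange equation, respectively, give
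\begin{equation*}
\Delta=\cH_n^{-1}\overline{\bS}+t\,\bu_n.
\end{equation*}
For SPP, $t=\gamma$ and $\bu_n=\bu:=\be_1$. For SC, $t=-\lambda$ and $\bu_n=\cH_n^{-1}\nabla\cC(\widehat{\bbeta}^{\rm sc})\to\bu:=\cH^{-1}\bm$ in probability. In both cases \eqref{balance} reads $\bm_n^\top\Delta=\overline{\varepsilon}$, so that
\begin{equation*}
t=\frac{\overline{\varepsilon}-\bm_n^\top\cH_n^{-1}\overline{\bS}}{\bm_n^\top\bu_n}=\frac{\overline{R}}{\bm^\top\bu}+o_p(n^{-1/2}),
\end{equation*}
where $\bm^\top\bu$ equals $m_0>0$ or $a>0$. This proves the expansions, and the central limit theorem gives the limit laws.
\EndProof}

\section{Forecast accuracy}\label{accuracy}
Following \cite{LW,W}, an estimate with asymptotic covariance matrix $\Sigma$ is scored by $\tr(\cH\Sigma)$, smaller values being better. Divided by $2n$, this is the leading term of the expected Kullback--Leibler divergence between the true and the fitted model; see \cite[Lemma 4.8]{LW}. For each row of \eqref{table} we have $\tr(\cH\Sigma)=\E[\bpsi^\top\cH\bpsi]$. Statement \eqref{ranking} below is \cite[Theorem 5.1]{W}.

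\begin{theo}\label{main}
The three asymptotic covariance matrices satisfy
\begin{equation}\label{ranking}
q+1~\le~\tr(\cH\Sigma_{\rm sc})~\le~\min\Big\{\tr(\cH\Sigma_{\rm QMLE}),\,\tr(\cH\Sigma_{\rm SPP})\Big\}.
\end{equation}
More precisely, for each row $(\bpsi,\Sigma)$ of \eqref{table},
\begin{equation}\label{gap}
\tr(\cH\Sigma)-\tr(\cH\Sigma_{\rm sc})=\E\left[(\bpsi-\bpsi_{\rm sc})^\top\cH\,(\bpsi-\bpsi_{\rm sc})\right].
\end{equation}
\end{theo}

\medskip

{\bf Discussion of Theorem \ref{main}:}
\begin{itemize}
\item All that the proof uses about a competitor is
\begin{equation}\label{two identities}
\bm^\top\bpsi=\varepsilon\qquad\text{and}\qquad\E[\bS^\top\bpsi]=q+1.
\end{equation}
The first identity is the linearized balance property. The second is the trace of the usual relation between an influence function and the score. Therefore \eqref{gap} holds for every estimate whose influence function is square integrable and satisfies \eqref{two identities}.
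\item The SC method is singled out by its Lagrange equation. This makes $\cH\bpsi_{\rm sc}$ a combination of $\bS$ and $\bm$, the two vectors against which \eqref{two identities} tests $\bpsi$.
\item By \eqref{gap}, a competitor ties with the SC method if and only if $\bpsi=\bpsi_{\rm sc}$, a.s., that is, if and only if the two estimates differ by $o_p(n^{-1/2})$.
\end{itemize}

\medskip

{\small
{\bf Proof of Theorem \ref{main}.}
All three rows of \eqref{table} satisfy \eqref{two identities}. For the QMLE, this is because $\bm^\top\cJ_g^{-1}\bX=\be_1^\top\bX=1$ and $\E[\varepsilon\bX\bS^\top]=\cJ_g$. The other two rows have the form $\bpsi=\cH^{-1}\bS+R\bv$ with a constant vector $\bv$ such that $\bm^\top\bv=1$. For them, the first identity is the definition of $R$, and the second follows from $\E[\bS\bS^\top]=\cH$ and $\E[R\bS]=\bzero$.

Since $\cH\bpsi_{\rm sc}=\bS+R\,\bm/a$, we obtain from \eqref{two identities} and \eqref{remainder}
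\begin{equation*}
\E\left[\bpsi^\top\cH\bpsi_{\rm sc}\right]~=~q+1+\frac{\E[R\varepsilon]}{a}~=~q+1+\frac{\E[R^2]}{a}.
\end{equation*}
This number is the same for all three rows, and the choice $\bpsi=\bpsi_{\rm sc}$ shows that it is $\tr(\cH\Sigma_{\rm sc})$. Hence $\tr(\cH\Sigma_{\rm sc})\ge q+1$, and
\begin{equation*}
0~\le~\E\left[(\bpsi-\bpsi_{\rm sc})^\top\cH\,(\bpsi-\bpsi_{\rm sc})\right]~=~\tr(\cH\Sigma)-2\tr(\cH\Sigma_{\rm sc})+\tr(\cH\Sigma_{\rm sc}).
\end{equation*}
This proves \eqref{gap} and \eqref{ranking}.
\EndProof}

\section{Conclusions}
The ranking of the three balance corrections is an instance of Pythagoras' theorem. Their influence functions lie in the affine space \eqref{two identities}, and that of the SC method is the point of this space with the smallest value of $\E[\bpsi^\top\cH\bpsi]$. A competitor loses exactly its squared distance from this point. Like the original result in \cite{W}, this conclusion is asymptotic and assumes a correctly specified variance function.

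\end{document}
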